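# ATSP Neighborhood Size: The Exponent 1/2 Is Optimal Unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutin and Yeo showed that, unless NP ⊆ P/poly, a neighborhood of size $\beta(n-k)!$ for the Asymmetric Traveling Salesman Problem (ATSP) cannot be searched in polynomial time, where $\beta>0$ and $k$ are constants. Under the same assumption we prove that, for every constant $\epsilon>0$, no polynomially searchable neighborhood has at least $n^{(1/2+\epsilon)n}$ tours for all large $n$. The exponent $1/2$ is attained by the classical neighborhood of size $(n/2)!$. Hence the conjecture of Deineko and Woeginger that size $(\alpha n)!$ can be reached for some $\alpha>1/2$ is false unless NP ⊆ P/poly.

*Keywords:* ATSP, local search, exponential neighborhoods, upper bounds.

## 1 Introduction, Terminology and Notation

An instance of the ATSP is a complete digraph on a set $V$ of $n$ vertices with a cost on every arc. The task is to find a cheapest hamiltonian cycle, or *tour*. A neighborhood in the sense of Deineko and Woeginger [4] arises by applying a prescribed set of permutations to the positions of the current tour. We use only the fact that, once the current tour is fixed, this gives a set $P_n$ of tours that does not depend on the costs. The sets $P_n$ are *polynomially searchable* if a cheapest tour of $P_n$ can be found in polynomial time. Integer costs suffice throughout.

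Sarvanov and Doroshko [15] and Gutin [5] found polynomially searchable neighborhoods of size $(n/2)!=n^{(1/2-o(1))n}$. The construction in [6] gains a lower-order factor. Deineko and Woeginger [4] conjectured that size $(\alpha n)!$ is possible for some constant $\alpha>1/2$. In the other direction, Gutin and Yeo [7] used a covering argument to exclude size $\beta(n-k)!=n^{(1-o(1))n}$, for constant $\beta>0$ and $k$, unless NP ⊆ P/poly. We know of no stronger published bound.

We close the gap between the exponents $1/2$ and $1$. Unless NP ⊆ P/poly, no polynomially searchable sets satisfy $|P_n|\ge n^{(1/2+\epsilon)n}$ for a constant $\epsilon>0$ and all large $n$ (Theorem 6.2).

Sections 2 and 3 establish an alternative: either suitable random pieces of tours can be spliced into pieces of other tours in the neighborhood, or searching the neighborhood solves an NP-complete problem. Sections 4 and 5 supply the pieces. In Section 6 a bounded number of splicings produces a short cycle inside a tour, which is impossible.

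Several ideas come from other work. Nonuniform hardness of optimization over an arbitrary large range appears in Papadimitriou, Schapira and Singer [11], and we remove randomness as Adleman [1] does. Passing to a spread subfamily is a device from Alweiss, Lovett, Wu and Zhang [2]. Our free measures, and their combination with Janson's inequality, are modeled on the containers of Campos and Samotij [3]. Conditioning to remove correlations follows Montanari [10] and Raghavendra and Tan [13]. We obtain expansion from a densest subgraph as in Shapira and Sudakov [16], and we use a matrix argument of Kahan [8].

An instance of *three-dimensional matching* (3DM) of order $m$ is a set of triples in the product of three disjoint $m$-sets. It is NP-complete to decide whether some of the triples cover every element exactly once [9]. A set $P$ of tours on $n$ vertices is *$m$-hard* if 3DM of order $m$ is decided by a circuit of size at most $n^3$ with oracle gates that return the minimum cost of a tour of $P$. An arc set is *feasible* if some tour of $P$ contains it. We call $P$ *$\alpha$-spread* if a uniformly random tour of $P$ contains any given arc set $F$ with probability at most $n^{-\alpha|F|}$. This implies $|P|\ge n^{\alpha n}$.

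Sections 2–5 work under the following assumption, which Section 6 refutes.

**(A)** *For a constant $0<\epsilon<1/2$ there is a sequence of $(1/2+\epsilon)$-spread sets $P$, with $n\to\infty$, none of which is $m$-hard, where $m=n^{o(1)}$.*

All asymptotics refer to this sequence, and we may pass to subsequences. A quantity is *negligible* if it is $O(n^{-c})$ for some constant $c>0$. We write $a\ll b$ if $a/b$ is negligible. Our lemmas apply to arbitrary sequences of objects, so we obtain uniform estimates by applying them to the worst choice for each $n$.

Logarithms are natural, and $\mathbf H$, $\mathbf I$ and $\mathrm{KL}$ denote entropy, mutual information and divergence. By Pinsker's and Jensen's inequalities, negligible expected divergence implies negligible expected $\ell_1$-distance.

## 2 Free Measures

An *item* is a set of arcs, possibly with a label. When discussing feasibility we identify a set of items with the union of their arcs. Let $\gamma$ be a finitely supported measure of bounded total mass on items. A *sample* of $K\gamma$ is the set $W$ of values of a Poisson process with intensity $K\gamma$. Thus each item $f$ lies in $W$ independently with probability $1-\exp(-K\gamma(f))$. For an arc set $S$, put
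$$Z_{K\gamma}(S)=\Pr[S\cup W\text{ is feasible}].$$
We omit the subscript when it is clear. We say that $\gamma$ is *$K$-free over $S$* if $1\ll K\le n$ and $-\log Z_{K\gamma}(S)\ll K$. Labels do not affect this property.

Subsets of feasible sets are feasible, so $Z_{\omega+\omega'}(S)\le Z_\omega(S)Z_{\omega'}(S)$. It follows that
$$-\log Z_{K'\gamma}(S)\le-\frac{2K'}{K}\log Z_{K\gamma}(S)\qquad(K'\le K).\tag{1}$$
Also, if $\gamma$ is $K$-free and $\gamma'\le C\gamma$ for a constant $C\ge1$, then $\gamma'$ is $(K/C)$-free.

We use the weighted Janson inequality [14, Remark 3]. If $D=\sum_F c_F\mathbf 1[F\subseteq W]$ with $c_F\ge0$, then
$$\Pr[D\le\mathbb ED-\xi]\le\exp\Big(-\frac{\xi^2}{2\Delta}\Big),\qquad \Delta=\sum_{F\cap F^*\ne\emptyset}c_Fc_{F^*}\Pr[F\cup F^*\subseteq W].$$

**Lemma 2.1** *Let $F$ be a random nonempty set of at most $k$ items such that, for every nonempty set $F'$ of items,*
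$$\Pr[F'\subseteq F]\le\frac1M\prod_{f\in F'}\frac{K\gamma(f)}k .$$
*If $1-\log Z(S)\ll M$, then $1-\mathbb E\,Z(S\cup F)/Z(S)$ is negligible.*

**Proof:** Attaching independent uniform tags to items preserves the hypothesis, so assume $K\gamma(f)\le1$ for all $f$. Then $\Pr[f\in W]\ge K\gamma(f)/2$. Let $\nu$ be the law of $F$, and take $c_F=\nu(F)/\Pr[F\subseteq W]$ above. For independent $W$ and $F$, the function $D$ is the density of the law of $W\cup F$ with respect to that of $W$. We have $\mathbb ED=1$ and
$$\Delta\le\sum_{F^*}\nu(F^*)\sum_{\emptyset\ne F'\subseteq F^*}\frac{\Pr[F'\subseteq F]}{\Pr[F'\subseteq W]}\le\frac{(1+2/k)^k}M\le\frac8M .$$
Hence $\mathbb E\,Z(S\cup F)\ge(1-\xi)\big(Z(S)-\exp(-\xi^2M/16)\big)$. Choose a negligible $\xi$ with $1-\log Z(S)\ll\xi^2M$. □

An item $H$ is *blocked over $S$* if $Z(S\cup H)<Z(S)/n$.

**Lemma 2.2** *Let $\gamma$ be $K$-free over $S$, let $Z=Z_{K\gamma}$, and let $1\ll K'\ll K$. Call $S'\supseteq S$ admissible if $Z(S')\ge n^{-2K'}Z(S)$. Let $H$ be a random item with law $\nu$, and let $\theta$ be the maximum, over admissible $S'$, of the probability that $H$ is blocked over $S'$. If $\theta$ is negligible, then $\gamma+\nu$ is $K'$-free over $S$.*

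**Proof:** With probability at least $1/2$, a sample of $K'\nu$ comes from at most $2K'$ independent draws. Add them to $S$ one at a time. With conditional probability at least $(1-\theta)^{2K'}$ none is blocked when added, and then the resulting set $S'$ is admissible. For admissible $S'$ we have $-\log Z(S')\ll K$, so (1) gives $-\log Z_{K'\gamma}(S')\ll K'$. Multiplying these probabilities proves the claim. □

## 3 Gadgets and Splicing

A hypergraph is *linear* if any two edges share at most one vertex. In a *loose path*, consecutive edges share exactly one vertex, other pairs of edges are disjoint, and the two ends lie only in the first and the last edge, respectively. A *frame* in a 3-partite 3-uniform hypergraph with parts $V_1,V_2,V_3$ consists of:

- $3m$ *element vertices* in $V_1$, representing the elements of 3DM;
- $m^3$ disjoint *central edges*, avoiding these vertices and representing all possible triples;
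- for each triple and each $j\le3$, a loose path with an even number of edges from the $V_j$-vertex of its central edge to the vertex of its $j$th element.

Each path meets the rest of the frame only in its ends.

**Lemma 3.1** *Fix $\beta>0$. A linear 3-partite 3-uniform hypergraph with $v_0\le3n$ vertices and more than $n^{3\beta}v_0$ edges contains a frame with $O(m^3\log n)$ edges.*

**Proof:** Pass to an induced subhypergraph, with $v$ vertices and $e$ edges, that maximizes $e/v^{1+\beta}$. Then $e/v\ge n^\beta$. A set $U$ of $sv$ vertices spans at most $s^{1+\beta}e$ edges, and it meets at least $e-(1-s)^{1+\beta}e\ge se$ edges. In particular, all degrees and all three parts have size at least $n^\beta$.

Delete any set $B$ of $n^{o(1)}$ vertices disjoint from $U$. By linearity this destroys at most $|U||B|=o(se)$ edges meeting $U$. The surviving ones cover at least $((1-o(1))s)^{1/(1+\beta)}v$ vertices. So balls grow by a constant factor until they contain more than $v/2$ vertices. Any two remaining vertices are therefore joined by a path with $O(\log n)$ edges, and a shortest such path is loose.

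Choose the element vertices and central edges greedily. Then add the paths one at a time, always avoiding the vertices already used, except for the required ends. To join $u$ and $u'$ by an even path, take a new vertex $w$ and a new edge $\{z,z',z''\}$, and join $w$ to each of its vertices. Two of these paths, say those to $z$ and $z'$, have lengths of equal parity. Using the new edge, we get loose paths of both parities from $w$ to $z$. Join $u$ to $w$ and $z$ to $u'$, and choose the middle part with the appropriate parity. □

A *gadget* consists of a fixed tree, a random arc at each of its nodes, and a random arc set $R$, all jointly distributed. The nodes are properly colored $0$ and $1$. One edge of the tree is *special*, and three nodes are *terminals*. The two arcs on any nonspecial edge always have a common tail or a common head, and they are distinct except with negligible probability.

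Let $f_j$ be the arc at the $j$th terminal, and let $z_j$ be its tail or its head, the choice being fixed in advance. The *state* $F_\iota$ is the item formed by $R$ and the arcs of color $\iota$. It is labeled by $\iota$ and by those $z_j$ whose terminals have color $\iota$. The *hybrid* $H$ is formed by $R$ and the two arcs on the special edge. Writing $z_J=(z_j)_{j\in J}$, we consider the following conditions, for all vertex tuples $v_J$ and arcs $a$.

**(G1)** $\Pr[z_J=v_J\mid F_\iota]\le\kappa^{|J|}$ if all terminals in $J$ have color $1-\iota$.

**(G2)** $\Pr[z_J=v_J]\le\kappa^{|J|-1}/n$ if $|J|\ge2$, and $\Pr[f_j=a]\le\kappa/K$.

**Lemma 3.2** *Assume (A). Let $\gamma$ be $K$-free over $S$. Suppose that a gadget satisfies (G1) and (G2) with $\kappa\ll K/n$, and that the law of each state, with labels ignored, is at most $\gamma$. If $\nu$ is the law of the hybrid and $1\ll K'\ll K$, then $\gamma+\nu$ is $K'$-free over $S$.*

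**Proof:** Suppose not. By Lemma 2.2, after passing to a subsequence and replacing $S$ by an admissible set, $\gamma$ is $K$-free over $S$ and $H$ is blocked over $S$ with probability $n^{-o(1)}$. We show that $P$ is $m$-hard, contrary to (A).

Name the colors so that the first terminal has color $1$. By splitting the mass of $\gamma$ among labels, assume that the laws $\gamma_0,\gamma_1$ of the labeled states satisfy $\gamma_0+\gamma_1\le2\gamma$. Put $K_0=Kn^{-\beta}$ and $\sigma=K_0n^{-1-4\beta}$, where the constant $\beta>0$ is so small that
$$1-\log Z(S)\ll K_0,\qquad n^{4\beta}\kappa\ll\sigma .$$

*A random frame.* Form $V_1,V_2,V_3$ from three disjoint copies of $V$ by retaining each vertex independently with probability $\sigma$. Draw $L=\lfloor K_0\sigma^{-3}\rfloor$ independent outcomes of the gadget. Keep an outcome if $z_j\in V_j$ for all $j$, its hybrid is blocked, and the arcs on each nonspecial edge are distinct. The expected number kept is $K_0n^{-o(1)}$. By (G2), the expected number of kept pairs that agree in two of the $z_j$ or in some $f_j$ is
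$$O\big(L^2(\kappa\sigma^4/n+\kappa^2\sigma^3/n+\kappa\sigma^5/K)\big)=O(K_0n^{4\beta}\kappa/\sigma)\ll K_0 .$$

Delete one outcome from each such pair, and regard the others as edges $\{z_1,z_2,z_3\}$ of a linear hypergraph. By Lemma 3.1 we can extract edge-disjoint frames, each with at most $k=O(m^3\log n)$ edges, until at most $n^{3\beta}\sum_j|V_j|$ edges remain. This last bound has expectation $3K_0n^{-\beta}$. So the expected number $M$ of extracted frames is $K_0n^{-o(1)}$. Define a random frame by giving each frame, with its outcomes, probability equal to its expected number of extractions divided by $M$.

*Encoding a matching.* Fix $m$ triples that cover every element once. Give their central edges state $1$, give the other central edges state $0$, and let the states alternate away from the central edges along the paths. The last edge of a path then has the state of its central edge. Each vertex of the frame occurs in the label of at most one chosen state. Element vertices and vertices shared by two edges occur in exactly one. Let $F$ be the set of chosen states in the random frame. We claim that
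$$\Pr[F'\subseteq F]\le\frac1M\prod_{f\in F'}16K_0\gamma(f)\qquad(F'\ne\emptyset).\tag{2}$$

We may assume that $|F'|\le k$ and that the labels in $F'$ name distinct vertices. The frames are edge-disjoint, so the number of extracted frames with $F'\subseteq F$ is at most the number of ways to select distinct kept outcomes having the states in $F'$.

Fix a selection of draws and condition on their having these states. All their vertices $z_j$ are retained with probability $\mathbb E\,\sigma^d$, where $d$ is the number of distinct ones. Count the labeled vertices first, and then expose the others one outcome at a time. At most $k$ vertices in each part have been seen before. By (G1), an outcome with $j$ unlabeled vertices contributes for them an expected factor of at most $(\sigma+k\kappa)^j\le(2\sigma)^j$. Thus $\mathbb E\,\sigma^d\le(8\sigma^3)^{|F'|}$. Summing over at most $L^{|F'|}$ selections proves (2).

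Let $W$ be an independent sample of $K\gamma$, conditioned on $S\cup W$ being feasible. Since $16K_0\le K/k$, Lemma 2.1 shows that $S\cup W\cup F$ is feasible with probability $1-o(1)$. Call the pair consisting of the frame and $W$ *sound* if $S\cup W\cup H$ is infeasible for every hybrid $H$ in the frame. These hybrids are blocked, so the pair is sound with probability at least $1-k/n$. There are $(m!)^2$ matchings. By independent repetition, some collection of $O(m^2)$ sound pairs contains, for every matching, a pair with $S\cup W\cup F$ feasible.

*The reduction.* Given a 3DM instance $\mathcal T$ and a sound pair, form the following lists of arcs:

1. for each tree edge in each outcome of the frame, its two arcs;
2. for each nonelement vertex of $V_j$ shared by two edges of the frame, their two arcs $f_j$;
3. for each element, the arcs $f_1$ of the last edges on the paths that reach it from triples of $\mathcal T$.

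Let $S^*$ be the union of $S$, $W$ and all sets $R$ in the frame. A tour of $P$ containing $S^*$ uses at most one entry of each list. For special edges this is soundness. In every other list the arcs are distinct and have a common tail or head.

Give each arc a cost of $-1$ per occurrence in the lists, and a further $-n$ if it lies in $S^*$. The lists have fewer than $n$ entries in total. So one query decides whether a tour of $P$ contains $S^*$ and one entry of every list.

Suppose such a tour exists. The lists of the first kind force it to use exactly one color class in each outcome. Those of the second kind force the colors to alternate. Those of the third kind then show that the triples of $\mathcal T$ whose central edges have color $1$ cover every element once. Conversely, if $\mathcal T$ contains a matching, a tour containing $S\cup W\cup F$ passes the test for some pair in our collection. Hard-wiring the collection shows that $P$ is $m$-hard. □

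## 4 Long Paths with Free Ends

Put $\delta=\epsilon/100$. Write a tour as $X_1\dots X_n$, with $X_1$ fixed. Let $X_{(s,t)}=X_{s+1}\dots X_{t-1}$, and let $\xi_y$ be the pair of arcs of the tour at the vertex $y$.

Let $\phi_t$ be the conditional probability, under the uniform distribution on $P$, of the actual value of $X_t$ given $X_1,\dots,X_{t-1}$. Define $g_t$ by rounding $-\log_n((\phi_t+1/n)/2)$ down to a multiple of $\epsilon/4$. Define $h_t$ in the same way, conditioning on $X_{t+1},\dots,X_n$. Then $X_t^*=(X_t,g_t,h_t)$ is a fixed function of the tour with $O(n)$ values.

For nonempty $Q\subseteq P$, with entropies taken for a uniform tour of $Q$, put
$$\Phi(Q)=\sum_y\mathbf H(\xi_y)+\sum_t\mathbf H(X_t^*)+\sum_{s<t}\frac{\mathbf H(X_s^*,X_t^*\mid X_{(s,t)})}{t-s}=O(n\log^2n).$$
Choose $Q$ maximizing $\log|Q|-n^{-\delta}\Phi(Q)$. Then $\log(|P|/|Q|)\ll n$. From now on the random tour is uniform in $Q$, while feasibility still refers to $P$. If $U$ is any function of the tour, comparing $Q$ with the level sets of $U$ and averaging gives
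$$\sum_y\mathbf I(\xi_y;U)+\sum_t\mathbf I(X_t^*;U)+\sum_{s<t}\frac{\mathbf I(X_s^*,X_t^*;U\mid X_{(s,t)})}{t-s}\le n^\delta\,\mathbf H(U).\tag{3}$$

**Lemma 4.1** *For all but $o(n)$ vertices $y$, called good, there is a distribution $\tau_y$ on pairs of vertices with*
$$\tau_y(a,b)\le2\min\{\Pr[\xi_y=\{ay,yb\}],\ n^{-1-\epsilon}\}.$$
*Its marginals $\tau_y^-,\tau_y^+$ satisfy $\tau_y^\pm(v)\le2n^{-1/2}$ and $\sum_y\tau_y^\pm(v)\le2$ for every $v$.*

**Proof:** Call an arc heavy if it lies in the tour with probability above $n^{-1/2}$. Call a two-arc path heavy if it does so with probability above $n^{-1-\epsilon}$. There are at most $n^{3/2}$ heavy arcs and $n^{2+\epsilon}$ heavy paths. Let $j=\lceil n/\log n\rceil$. Since $P$ is spread, the fraction of its tours with $j$ heavy arcs or $j$ arc-disjoint heavy paths is at most $2n^{(1-\epsilon)j}/j!=\exp(-\Omega(n))$. The fraction in $Q$ is therefore $o(1)$.

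Thus, for all but $o(n)$ vertices $y$, with probability at least $1/2$ the path $\xi_y$ is not heavy and has no heavy arc. Condition on this event to obtain $\tau_y$. The last inequality holds because $v$ has one successor and one predecessor. □

Cross-entropy is at least entropy, so both $\sum_t\mathbb Eg_t$ and $\sum_t\mathbb Eh_t$ are at least $\log_n|Q|-\epsilon n/4\ge(1/2+3\epsilon/4-o(1))n$. Moreover, $0\le g_t,h_t\le1+o(1)$. On a subsequence there are therefore constants $g,h\le1$, with $g+h\ge1+\epsilon$, such that the events $E_t=\{g_t=g,\ h_t=h\}$ satisfy $\sum_t\Pr[E_t]=\Omega(n)$. Put
$$\zeta=1-\max\{g,h\},\qquad\kappa_0=n^{-\zeta-\epsilon/2}.$$
Then $0\le\zeta\le(1-\epsilon)/2$, $\ g,h\ge\zeta+\epsilon$, and $\kappa_0\ge n^{-1/2}$.

The expected divergences between the laws of $X_t$ given $X_1,\dots,X_{t-1}$ under $Q$ and under $P$ sum to $\log(|P|/|Q|)$. On $E_t$ we have $\phi_t\le2n^{-g}$. Hence there are numbers $\eta_t$ with $\sum_t\eta_t\ll n$ such that
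$$\Pr[E_t,\ X_t\in G]\le2n^{-g}\max|G|+\eta_t\tag{4}$$
for every vertex set $G$ determined by $X_1,\dots,X_{t-1}$. The same holds with $h$ in place of $g$ for sets determined by $X_{t+1},\dots,X_n$.

**Lemma 4.2** *There are an integer $\ell$ with $n^{2\delta}\le\ell\le n^{\zeta+4\delta}$, a family of $\Theta(n/\ell)$ disjoint intervals of $2\ell$ positions, called blocks, and weights $\omega_t\in[0,1]$ with the following properties. Each $\omega_t$ is a function of $X_t^*$ and vanishes unless $E_t$ holds and $X_t$ is good. If $s,t$ are independent uniform positions in the left and right halves of a uniform block, then the matrix*
$$\Pi(y,y')=\mathbb E_{s,t}\Big(\mathbb E\big[\omega_s\mathbf 1[X_s=y]\big]\ \mathbb E\big[\omega_t\mathbf 1[X_t=y']\big]\Big)$$
*is symmetric and has total mass $\Omega(1/\log^2n)$.*

**Proof:** Let $\pi_t(y)=\Pr[E_t,X_t=y]$ if $y$ is good and this probability is at most $n^{\zeta-1+\delta}$. Otherwise let $\pi_t(y)=0$. For each $t$, at most $n^{1-\zeta-\delta}$ vertices exceed the threshold, and by (4) they carry mass at most $2n^{-\delta}+\eta_t$. Thus $\sum_{t,y}\pi_t(y)=\Omega(n)$.

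Take powers of two $\ell_0\in[n^{2\delta},2n^{2\delta}]$ and $\ell_1\in[n^{\zeta+4\delta},2n^{\zeta+4\delta}]$. Discarding fewer than $\ell_1$ positions, cut the rest into intervals of length $\ell_1$. Halve these repeatedly down to length $\ell_0$. For each interval $J$ so obtained, let $\pi_J=\sum_{t\in J}\pi_t$. Let $d_J(y)$ be the maximum of $\pi_{J'}(y)$ over its subintervals $J'$ on the last level.

If $J$ has halves $J^-,J^+$, then
$$\min\{\pi_{J^-},\pi_{J^+}\}\ge\min\{d_{J^-},d_{J^+}\}=d_{J^-}+d_{J^+}-d_J .$$
Summed over $J$ and $y$, the right side telescopes to at least
$$\Omega(n)-(n/\ell_1)\,n\,\ell_0\,n^{\zeta-1+\delta}=\Omega(n).$$
Some level, with intervals of length $2\ell$, contributes $\Omega(n/\log n)$. Its intervals are the blocks.

For a block $J$, put $\rho_J=\min\{\pi_{J^-},\pi_{J^+}\}/\ell$. For $t\in J^\pm$, let $\omega_t=\ell\rho_J(X_t)/\pi_{J^\pm}(X_t)$ if $E_t$ holds and $\pi_t(X_t)>0$, and let $\omega_t=0$ otherwise. Then $\Pi=\mathbb E_J(\rho_J\otimes\rho_J)$. The average mass of $\rho_J$ is $\Omega(1/\log n)$, so Jensen's inequality finishes the proof. □

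Put
$$N=\lceil n^{1-2\delta}/\ell\rceil,\qquad K=Nn^{-\delta/4}\ge n^{1-\zeta-7\delta}.$$
Draw $N$ independent pairs $(s_i,t_i)$ as in Lemma 4.2, and one random tour. The paths $p_i=X_{(s_i,t_i)}$, taken with their positions, are the *anchors*. Let $S$ be the set of their arcs. Let $\lambda_i^-$ and $\lambda_i^+$ be the laws of $X_{s_i}$ and $X_{t_i}$ given $p_i$ alone.

Fix $i$ and write $s=s_i$, $t=t_i$. Let $U$ record the contents of the blocks drawn for any fixed set of other indices. Computing information for fixed positions and then averaging over the positions, we have
$$\mathbf I(X_s;X_t\mid p_i)+\mathbf I(X_s^*,X_t^*;U\mid p_i)+\mathbf I(X_s^*;U)+\mathbf I(X_t^*;U,X_s^*)=O(n^{-\delta}\log n).\tag{5}$$
For the first term, use $\sum_{t>s}\mathbf I(X_s;X_t\mid X_{(s,t)})\le\log n$. For the next two, use (3) and $\mathbf H(U)=O(n^{1-2\delta}\log n)$. Here each pair $(s,t)$ has probability $O(1/(n(t-s)))$ and each position has probability $O(1/n)$. For the last term, choose a left position in every block in advance and append the variables $X^*$ at these positions to $U$. This preserves the entropy bound, so (3) applies again.

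For given anchors we define two laws on items.

- For $\gamma_A$, choose $i$ uniformly, and independently $y\sim\lambda_i^-$ and $y'\sim\lambda_i^+$. The item consists of the first and last arcs of $y\,p_i\,y'$ and has label $i$.
- For $\gamma_V$, choose a good $y$ uniformly, and independently $a\sim\tau_y^-$ and $b\sim\tau_y^+$. The item is $\{ay,yb\}$ and has label $y$.

**Lemma 4.3** *Assume (A). Outside an exceptional set of anchor choices of negligible probability, $\gamma_A+\gamma_V$ is $K$-free over $S$, uniformly.*

**Proof:** Let $K_1=\lceil n^{1-2\delta}\rceil$, and let $\gamma_T$ be the law of $\xi_y$ for a uniform $y\in V$. Call an arc set $S'$ *rich* if $-\log Z_{K_1\gamma_T}(S')\le K_1n^{-\delta/2}$.

First we show that $\gamma_V$ is $K$-free over every rich set. Choose a good $y$ uniformly, and draw $(a,b)$ and $(a',b')$ independently from $\tau_y$. Consider the gadget with $R=\emptyset$ whose tree is a path with arcs $a'y,\ ay,\ yb',\ yb$ at its successive nodes. The middle edge is special. The first three nodes are terminals, with $(z_1,z_2,z_3)=(a',a,b')$.

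Both states have law at most $3\gamma_T$, and the hybrid has law $\gamma_V$. Lemma 4.1 gives (G1) with $\kappa=n^{-\epsilon/2}$. It also bounds the probabilities in (G2) by $O(n^{-1-\epsilon})$ for pairs, $O(n^{-2-\epsilon})$ for the triple and $O(n^{-3/2})$ for arcs. Since $\kappa\ll K_1/n$ and $1\ll K\ll K_1$, Lemma 3.2 applies.

Next we use the following consequence of data processing, valid for distributions $\mu,\nu$ and any event $\mathcal E$:
$$\mu(\mathcal E)\log(1/\nu(\mathcal E))\le\mathrm{KL}(\mu\|\nu)+\log2.\tag{6}$$
Let $S^+$ consist of $S$ and the actual arcs entering and leaving the anchors. Let $U$ record the contents of all drawn blocks, and take $2K_1$ independent uniform vertices $y_j$. By the chain rule and (3), the law of $(\xi_{y_j})_j$ given $U$ has expected divergence $O(K_1n^{-\delta}\log n)$ from the product of the unconditional laws. Every tuple in its support is feasible together with $S^+$.

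A sample of $K_1\gamma_T$ uses at most $2K_1$ draws with probability at least $1/2$. So (6) and Jensen's inequality give $\mathbb E[-\log Z_{K_1\gamma_T}(S^+)]=O(K_1n^{-\delta}\log n)$. Thus $S^+$ is rich except with negligible probability.

By the chain rule and the first two terms of (5), the joint law of all pairs $(X_{s_i},X_{t_i})$ given the anchors has expected divergence $O(Nn^{-\delta}\log n)$ from $\bigotimes_i(\lambda_i^-\otimes\lambda_i^+)$. For all but a negligible set of anchor choices, this divergence is at most $Nn^{-\delta/2}$ and $S^+$ is rich with conditional probability at least $1/2$. For such anchors, (6) shows that independent ends drawn from the $\lambda_i^\pm$ extend $S$ to a rich set with probability at least $\frac14\exp(-2Nn^{-\delta/2})$.

A sample of $K\gamma_A$ makes at most one draw per label with probability at least $\exp(-K^2/N)$. On this event it can be completed to an independent choice of all ends. Therefore
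$$Z_{K(\gamma_A+\gamma_V)}(S)\ge\tfrac14\exp(-3Kn^{-\delta/4})\min_{S'\text{ rich}}Z_{K\gamma_V}(S').\qquad\square$$

## 5 Short Cycles of Anchors

For a real matrix $B$, let $\|B\|_\square$ be the maximum of $u^TBv$ over vectors with entries $\pm1$. Grothendieck's factorization theorem [12, Theorem 2.1] provides probability vectors $p,p'$ such that, for all real $u,v$,
$$|u^TBv|\le2\|B\|_\square\Big(\sum_yp_yu_y^2\Big)^{1/2}\Big(\sum_yp'_yv_y^2\Big)^{1/2}.$$

**Lemma 5.1** *For every $c>0$ there is $k$ such that the following holds for large $n$. If a directed multigraph on at most $n$ vertices has $e>0$ arcs and its adjacency matrix satisfies $\|A-A^T\|_\square\le n^{-c}e$, then it has a directed cycle of length at most $k$.*

**Proof:** Apply the factorization to $A-A^T$, and let $w$ be the average of $p$, $p'$ and the uniform vector. Put $G_{yy'}=A_{yy'}/(e\sqrt{w_yw_{y'}})$. In the operator norm, $\|G-G^T\|\le\xi:=6n^{-c}$. Testing against the unit vector $\sqrt w$ gives $\|G\|\ge1$.

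In a Schur basis write $G=\Lambda+T$, with $\Lambda$ diagonal and $T$ strictly upper triangular. The diagonal of $G-G^*$ shows that all eigenvalues have imaginary part at most $\xi/2$ in absolute value. Its strictly upper part is $T$. Recursive halving of the index set writes $T$ as a sum of at most $\lceil\log_2n\rceil$ matrices, each consisting of submatrices of $G-G^*$ with disjoint rows and disjoint columns. So $\|T\|\le\xi\lceil\log_2n\rceil$, and some eigenvalue has modulus at least $1/2$.

Let $k>1/c$ be even. An eigenvalue $z$ with $|z|\ge k\xi$ makes an angle of at most $\pi/(4k)$ with the real axis, so $\operatorname{Re}z^k\ge|z|^k/2$. Hence $\operatorname{tr}G^k\ge2^{-k-1}-n(k\xi)^k>0$, and there is a closed walk of length $k$. □

Let $\gamma=\gamma_A+\gamma_V$. By Lemma 4.3 we can fix $0<\beta<\delta/20$ such that, for all nonexceptional anchors,
$$1-\log Z_{K\gamma}(S)\ll Kn^{-8\beta}.\tag{7}$$
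Define $\hat\lambda_i^\pm$ in order of $i$. Put $\hat\lambda_i^\pm(y)=\lambda_i^\pm(y)$ if $\lambda_i^\pm(y)\le\kappa_0$ and $\sum_{j<i}\hat\lambda_j^\pm(y)\le n^\beta N/n$. Otherwise put $\hat\lambda_i^\pm(y)=0$. Then
$$\hat\lambda_i^\pm(y)\le\kappa_0,\qquad\sum_i\hat\lambda_i^\pm(y)\le2n^\beta N/n.\tag{8}$$
Call $i$ *usable* if $p_i$ is nonempty, its block was not drawn for a smaller index, and both $\hat\lambda_i^\pm$ have mass at least $n^{-\beta}$. Usable anchors are vertex-disjoint. Put
$$\tilde w_i(y,y')=\mathbb E\big[\omega_{s_i}\omega_{t_i}\mathbf 1[X_{s_i}=y,\ X_{t_i}=y']\ \big|\ p_i\big].$$
Let $w_i=\min\{\tilde w_i,\hat\lambda_i^-\otimes\hat\lambda_i^+\}$ if $i$ is usable, and $w_i=0$ otherwise. Note that $w_i$ vanishes on the diagonal. Let $\mathcal U_i$ record the positions and block contents for the indices below $i$.

**Lemma 5.2** *The quantity $\mathbb E\,\big\|\mathbb E[w_i\mid\mathcal U_i]-\Pi\big\|_1$ is negligible, uniformly in $i$.*

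**Proof:** Write $s=s_i$ and $t=t_i$. The matrix $\tilde w_i$ is bounded by the joint law of $(X_s,X_t)$ given $p_i$. By the first term of (5), truncating it at $\lambda_i^-\otimes\lambda_i^+$ loses negligible expected mass.

Now replace $\lambda_i^+$ by $\hat\lambda_i^+$. At most $1/\kappa_0$ vertices violate the first condition in its definition, and by (4) their expected mass is at most $2n^{-\epsilon/2}+\mathbb E\eta_t$. At most $n^{1-\beta}$ vertices violate the second, and they are determined by $\mathcal U_i$. By (5), the law of $X_t$ given $\mathcal U_i$ is at negligible expected distance from its unconditional law. After averaging over $t$, the latter gives each vertex probability $O(1/n)$. So this loss is negligible too. The same argument applies to $\lambda_i^-$. Discarding an unusable index loses at most $n^{-\beta}+\ell^{-2}+O(N\ell/n)$ in expectation. Thus $\mathbb E\|w_i-\tilde w_i\|_1$ is negligible.

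By the second term of (5), conditioning also on $\mathcal U_i$ in the definition of $\tilde w_i$ changes it negligibly. By the last two terms, the law of $(X_s^*,X_t^*)$ given $\mathcal U_i,s,t$ is at negligible expected distance from the product of the two unconditional laws. Averaging the weights under this product gives $\Pi$. □

Put $M=Kn^{-7\beta}$, $\ q=Kn^{-3\beta}/N$ and $\sigma=Kn^{-1-4\beta}$. Observe that $\kappa_0\ll\sigma$.

**Lemma 5.3** *Assume (A). On a subsequence there are nonexceptional anchors, a constant $r$, and a random cyclic sequence $C=(y_1,i_1,\dots,y_r,i_r)$ of distinct good vertices and distinct usable indices with the following properties. If $I'$ is a set of indices and $Y'$ a set of vertices, not both empty, then*
$$\Pr[C\text{ contains }I'\text{ and }Y']\le q^{|I'|}\sigma^{|Y'|}/M .$$
*If we also require a given $y\notin Y'$ to follow (precede) a given $i\in I'$ immediately, the bound can be multiplied by $\lambda_i^+(y)$ (by $\lambda_i^-(y)$).*

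**Proof:** Keep the anchors random for now. Independently, put each index in a set $I$ with probability $q$ and each vertex in a set $Y$ with probability $\sigma$. We build a directed multigraph on $Y$. Each $i\in I$ with $\hat\lambda_i^-(Y),\hat\lambda_i^+(Y)\le2\sigma$ contributes at most one arc, labeled $i$. It contributes $yy'$, for $y,y'\in Y$, with probability $w_i(y,y')/(4\sigma^2)$. These probabilities sum to at most $1$. By Chernoff's bound and (8), the condition on $\hat\lambda_i^\pm(Y)$ fails with probability at most $2\exp(-\sigma/(3\kappa_0))$, which is smaller than any power of $n$.

For $i\in I$, let $\nu_i$ be the subprobability law of its arc given $I$, $Y$, $\mathcal U_i$ and the earlier arcs. Let $\Pi_Y$ be the restriction of $\Pi$ to pairs of distinct vertices of $Y$. Each such pair survives with probability $\sigma^2$. By Lemma 5.2, $\mathbb E\|\nu_i-\Pi_Y/(4\sigma^2)\|_1$ is negligible, and the expected number of arcs is $\Omega(N_0/\log^2n)$, where $N_0=qN$. There are at most $|I|$ arcs and $\mathbb E|I|^2=O(N_0^2)$. So, by the Paley–Zygmund inequality, there are $N_0n^{-o(1)}$ arcs with probability $n^{-o(1)}$.

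Let $A$ be the adjacency matrix. For fixed sign vectors $u,v$, the number $u^T(A-A^T)v$ is a sum of $|I|$ terms of absolute value at most $2$. Since $\Pi_Y$ is symmetric, the conditional mean of the term for $i$ is at most $2\|\nu_i-\Pi_Y/(4\sigma^2)\|_1$. Azuma's inequality, with a union bound over the $4^{|Y|}$ pairs $u,v$, bounds the expected maximum of the martingale part by $O(\sqrt{|I||Y|})$. Since $\sigma n=N_0n^{-\beta}$, we get $\mathbb E\|A-A^T\|_\square\ll N_0$.

Hence, for some constant $0<c\le\beta$, with probability $n^{-o(1)}$ the anchors are nonexceptional, there are $N_0n^{-o(1)}$ arcs, and $\|A-A^T\|_\square\le N_0n^{-c}$. Take $k$ from Lemma 5.1 for $c/2$. Its hypothesis survives the deletion of $kN_0n^{-\beta}$ arcs. On this event we can therefore extract at least $N_0n^{-\beta}$ arc-disjoint cycles of length at most $k$.

By averaging, fix nonexceptional anchors and a length $r\le k$ for which the expected number $M_0$ of extracted $r$-cycles is at least $N_0n^{-2\beta}=n^{2\beta}M$. On a subsequence $r$ is constant. Record each cycle by its vertices and labels, and let $C$ equal it with probability its extraction probability divided by $M_0$.

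The event $I'\subseteq I$, $Y'\subseteq Y$ has probability $q^{|I'|}\sigma^{|Y'|}$. If $I'\ne\emptyset$, at most one extracted cycle contains $I'$. Otherwise, the number of cycles through a vertex $y\in Y'$ is at most its in-degree. Given $Y$, this has expectation at most $q\sum_i\hat\lambda_i^+(y)/(2\sigma)\le n^{2\beta}$, by (8). This proves the first bound. Requiring $y\notin Y'$ to follow $i$ contributes a factor $\sigma$ for $y\in Y$ and a factor at most $\hat\lambda_i^+(y)/(2\sigma)$ for the choice of the arc. The case of a preceding vertex is symmetric. □

## 6 Upper Bounds for Polynomially Searchable Neighborhoods

**Theorem 6.1** *For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, every $(1/2+\epsilon)$-spread set of tours on $n$ vertices is $\lceil n^c\rceil$-hard.*

**Proof:** We may take $\epsilon<1/2$. If the theorem fails, counterexamples for $c=1,1/2,1/3,\dots$ give (A). Take the anchors and $C$ from Lemma 5.3. The closed walk
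$$y_1\,p_{i_1}\,y_2\,p_{i_2}\cdots y_r\,p_{i_r}\,y_1$$
consists of arcs of $S$ and $2r$ further arcs, called *links*. It has at most $2r\ell<n$ arcs, so no tour contains it.

Given $C$, choose *spare arcs* independently as follows. At each $y_j$, choose an entering and a leaving arc whose other ends have laws $\tau_{y_j}^-$ and $\tau_{y_j}^+$. For each $p_{i_j}$, choose an arc entering its first vertex and an arc leaving its last vertex, with other ends drawn from the normalizations of $\hat\lambda_{i_j}^-$ and $\hat\lambda_{i_j}^+$. Call all these other ends *fresh*. We name links and spare arcs by their places along $C$.

Each link $e$ has a spare arc $e'$ with the same tail and a spare arc $e''$ with the same head. One of them was chosen at an end $y_j$ of $e$. Let $e'''$ be the other spare arc chosen at $y_j$. For a set $B$ of links, let $F_B$ consist of $B$ and the arcs $e',e''$ for all links $e\notin B$. Let $G_e$ be $F_{\{e\}}$ with $e'''$ omitted.

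*The laws of $F_\emptyset$ and $G_e$.* Each of these sets is the union of a set $F$ of at most $2r$ items of $\gamma$. In $F_\emptyset$ every item has two fresh ends. In $G_e$ the item at one vertex $y_j$ is absent, and one anchor item has $y_j$ in place of a fresh end. There are at most $r+1$ choices for which item of a given $F'$, if any, plays the latter role. Normalizing a measure $\hat\lambda_i^\pm$ costs a factor of at most $n^\beta$. So Lemma 5.3 gives
$$\Pr[F'\subseteq F]\le\frac{r+1}M\prod_{f\in F'}n^{-\beta}K\gamma(f)\qquad(F'\neq\emptyset).$$

Put $K'=Kn^{-8\beta}$. By (7), every set $S'$ that is admissible in Lemma 2.2 has $1-\log Z(S')\ll M$. By Lemma 2.1, $F$ is blocked over $S'$ with negligible probability. Apply Lemma 2.2 to the uniform mixture of the $2r+1$ laws of $F_\emptyset$ and the $G_e$. It follows that their sum is $K'/(2r+1)$-free over $S$.

*Splicing.* We add the laws of all $F_B$ to this free measure, in order of increasing $|B|$, using Lemma 3.2.

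- For $B=\{e\}$, use the star with center $e$ and terminal leaves $e',e'',e'''$. The edge between $e$ and $e'''$ is special, and $R$ consists of the other spare arcs. The states are $G_e$ and $F_\emptyset$, and the hybrid is $F_B$.
- For $|B|\ge2$, choose distinct $e,f\in B$. Join them by the special edge, attach leaves $e',e''$ to $e$, and attach leaves $f',f''$ to $f$. The terminals are $e',e'',f'$, and $R$ is $F_B$ with $e,f$ omitted. The states are $F_{B\setminus\{e\}}$ and $F_{B\setminus\{f\}}$, and the hybrid is $F_B$.

In both cases the $z_j$ are the fresh ends of the terminal arcs. Given $C$, all fresh ends are independent, and each takes any value with probability at most $n^\beta\kappa_0$. In particular, a link coincides with one of its spare arcs with negligible probability.

By Lemma 5.3, an index lies in $C$ with probability at most $n^{4\beta}/N$, and a vertex with probability at most $n^{3\beta}/n$. By (8) and Lemma 4.1, a fresh end therefore takes any value with unconditional probability at most $2n^{6\beta}/n$. Since usable anchors are disjoint, a spare arc takes any value with probability at most $n^{5\beta}\kappa_0/N$. Thus (G1) and (G2) hold with $\kappa=n^{8\beta}\kappa_0$ at every intensity up to $K$.

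We apply Lemma 3.2 fewer than $4^r$ times, dividing the intensity by $n^{\beta/4^r}$ each time. The intensity stays above $Kn^{-10\beta}$, and $\kappa\ll Kn^{-10\beta}/n$, so every application is valid.

In the end, the law of $F_B$, where $B$ is the set of all links, is $K''$-free over $S$ for some $K''\gg1$. But $S\cup F_B$ contains the closed walk and is never feasible. Only the empty sample can succeed, and it has probability $\exp(-K'')$. This contradicts freeness. □

We can now drop the spread condition.

**Theorem 6.2** *Let $\epsilon>0$ be a constant. Unless NP ⊆ P/poly, there are no polynomially searchable sets $P_n$ of ATSP tours with $|P_n|\ge n^{(1/2+\epsilon)n}$ for all large $n$.*

**Proof:** Suppose such sets exist, and put $\alpha=1/2+\epsilon/2$. For an arc set $F$, let $P_n(F)$ be the set of tours of $P_n$ that contain $F$. Choose $F$ maximizing $|P_n(F)|\,n^{\alpha|F|}$. Comparison with the empty set gives $|P_n(F)|\ge n^{\epsilon n/2}$. Since $|P_n(F)|\le n^{n-|F|}$, we have $n':=n-|F|\ge\epsilon n/2$.

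Contract the paths formed by $F$. This turns $P_n(F)$ into a set $P$ of tours on $n'$ vertices, and the choice of $F$ makes $P$ $\alpha$-spread. A query to $P$ is answered by one search of $P_n$, in which the arcs of $F$ receive a sufficiently negative cost. By Theorem 6.1 and padding, 3DM of any order up to $(\epsilon n/2)^c$ has circuits of size polynomial in $n$. Hence NP ⊆ P/poly. □

Since $\lfloor\alpha n\rfloor!=n^{(\alpha-o(1))n}$, Theorem 6.2 and the neighborhoods of [5, 15] give the following answer to the conjecture in [4].

**Corollary 6.3** *Assume NP ⊄ P/poly, and let $\alpha>0$ be a constant. A polynomially searchable ATSP neighborhood with at least $\lfloor\alpha n\rfloor!$ tours for all large $n$ exists if and only if $\alpha\le1/2$.*

The proof of Theorem 6.2 treats each $n$ separately. A hardness assumption at every large input size therefore gives a bound at every large $n$.

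**Corollary 6.4** *If the circuit complexity of 3DM of order $m$ is $m^{\omega(1)}$, then every polynomially searchable ATSP neighborhood has at most $n^{(1/2+o(1))n}$ tours.*

Our reduction uses advice and asymmetric costs. It does not give these bounds under the weaker assumption P ≠ NP, nor for algorithms that handle only symmetric instances.
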